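\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RO}{\mathcal{R}_{\Omega}}
\DeclareMathOperator{\tr}{tr}

\title{Column Selection for Nuclear Norm Minimization on Arbitrary Data:\\ Optimal Sample Size and Few Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide matrix can be completed quickly by minimizing the nuclear norm on a few of its columns and filling in the rest by least squares. Existing analyses of this approach assume an incoherent low-rank matrix with randomly observed entries. We show that, in a regularized form, it approximates the full convex program on every input. For any matrix with $n$ rows, any number of columns and any pattern of missing entries, our method draws at most $(16\eps^{-2}+128)n$ columns in expectation, in $O(\log\log n)$ rounds. Its expected objective value is within a factor $1+\eps$ of the optimum. The column bound holds for all nonnegative convex losses that separate over columns, including those of robust PCA and multi-task learning. For $\eps\ge1/n$, we prove that $\Omega(n/\eps^2)$ columns are necessary for every column sampling method, however adaptive, and we show that uniform sampling needs $\Omega(n^2/\eps^2)$. A second algorithm solves the completion program to high accuracy in $O(\log(n/\eps))$ passes, with memory polynomial in $n$ and independent of the number of columns.
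\end{abstract}

\section{Introduction}

Many incomplete data sets have one short and one long dimension. A fixed catalogue is rated by a growing population of users, and a fixed array of sensors reports at many time points. Such data form a matrix $M\in\R^{n\times N}$ with $n\ll N$, observed on a set $\Omega$ of positions. Let $\RO$ replace the entries outside $\Omega$ by zeros. Two standard ways to fill in the matrix are the convex programs \cite{CR09,MHT10}
\begin{align}
&\underset{X}{\mathrm{minimize}}\quad \|X\|_*\quad\text{s.t.}\quad \RO(X-M)=0,\label{eq:exact}\\
&\underset{X}{\mathrm{minimize}}\quad \|X\|_*+\frac1{2\lambda}\|\RO(X-M)\|_F^2,\label{eq:penal}
\end{align}
where $\|X\|_*$ is the sum of the singular values. The nuclear norm couples all $N$ columns, which makes these programs expensive.

Krajewska and Niewiadomska-Szynkiewicz \cite{KN26} proposed Columns Selected Matrix Completion (CSMC) to avoid this cost. Its first stage solves the convex program on a random column submatrix. Its second stage fits every column separately by least squares. They proved that the second stage is exact when the first stage is exact, $M$ is incoherent and of low rank, and $\Omega$ is uniformly random. Their experiments go beyond this model. On ratings and photographs, they compare CSMC directly with the full convex program. This raises a question that recovery theory does not address: \emph{on arbitrary data, how many columns must the convex solver see to do as well as the full program?}

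This paper answers that question. We study the more general problem
\begin{align}\label{eq:general}
\Phi^*=\min_{X\in\R^{n\times N}}\Phi(X),\qquad \Phi(X)=\|X\|_*+\sum_{j=1}^N\ell_j(x_j),
\end{align}
where $x_j$ is the $j$-th column of $X$ and each $\ell_j:\R^n\to[0,\infty]$ is closed, convex and finite somewhere. Besides \eqref{eq:exact} and \eqref{eq:penal}, it includes robust PCA \cite{CLMW11}, completion with logistic or hinge loss, and multi-task feature learning \cite{AEP08}.

We introduce Iterated CSMC (ICSMC), in which the regression costs from the second stage determine the next sample of columns. It reaches relative error $\eps$ from $O(n/\eps^2)$ columns. The bound has no logarithmic factor and does not depend on $N$, the rank, the incoherence, the noise or the missing pattern. It is optimal among column sampling methods for $\eps\ge1/n$. A variant with a gradient correction converges linearly, at a rate that does not depend on the input.

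\subsection{Notation and abbreviations}

We write $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms, $\preceq$ for the positive semidefinite order, $\langle X,Y\rangle=\tr(X^TY)$, and $\|v\|_A^2=v^TAv$. We call \eqref{eq:exact} and \eqref{eq:penal} the \emph{completion problems} and treat \eqref{eq:exact} as the case $\lambda=0$. Table~\ref{tab:notation} lists the other recurring symbols. Throughout, we assume that $\Phi^*>0$ and, for the completion problems, that $\lambda<\rho$. Otherwise $X=0$ is optimal (see Lemma~\ref{lem:start}).

\begin{table}[h]
\caption{Notation and abbreviations}\label{tab:notation}
\centering
\begin{tabular}{@{}cl@{}}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$\Omega_j$, $A_j$&observed rows of column $j$, and the restriction of a vector to them\\
$b_j$&vector of observed entries of column $j$\\
$\rho$&norm of the observed data, $\|\RO(M)\|_F$\\
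$f_j$, $F$, $P$&cost of column $j$, total cost, and objective, see \eqref{eq:f} and \eqref{eq:P}\\
$d$&expected number of columns drawn in a round\\
$\mu$, $\eta$&smoothing parameter, and weight of the previous estimate\\
CSMC&Columns Selected Matrix Completion \cite{KN26}\\
ICSMC&Iterated CSMC\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the paper}

Section~2 places the results among earlier work. Section~3 describes the method, states the upper and lower bounds, and discusses their meaning and implementation. Section~4 gives the proofs, and Section~5 lists open problems. The paper is theoretical and reports no experiments.

\section{Related work and contribution}

Our question lies between the theory of convex matrix completion and the theory of column sampling. We review both and then list what is new.

\subsection{Low-rank matrix completion}

Cand\`es and Recht \cite{CR09} proved that \eqref{eq:exact} recovers an incoherent low-rank matrix from random entries. The optimal order of the number of entries was obtained recently \cite{Yan26,Hariri26}, and nonconvex methods come close to it \cite{CLY26}. These results describe when a hidden matrix can be recovered. We take the convex program as given and ask how much of its input a solver needs.

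Argyriou, Evgeniou and Pontil \cite{AEP08} wrote nuclear norm regularization as an optimization over a positive definite $n\times n$ matrix $D$, given which the columns decouple. We use this formulation. Work on learning-to-learn estimates such a matrix from independent tasks \cite{Maurer09,DCSP18,BHKL19}, and it is the closest precedent without a low-rank model. Its errors are additive and depend on bounds for the data, the loss and $\tr D$. Under the constraints in \eqref{eq:exact}, the cost of a column is neither bounded nor Lipschitz in $D$, so those results give no relative error guarantee.

The number of passes over the columns has been studied in distributed multi-task learning. The first-order methods analyzed by Wang, Kolar and Srebro \cite{WKS16} use a number of rounds polynomial in the inverse accuracy. Path following with a barrier of parameter $n$ has the classical bound of order $\sqrt n\log(1/\eps)$ Newton steps \cite{NN94}, and these steps can be computed from sketches \cite{PW17}.

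\subsection{Column Subset Selection}

For a fully observed matrix, the singular values depend only on $MM^T$. This matrix can be approximated spectrally by $O(n/\eps^2)$ weighted columns \cite{BSS12}, and nearly that many can be found by repeated sampling \cite{CLMMPS15}. With missing entries there is no such Gram matrix, because the completed columns depend on the solution.

Column-based methods for incomplete data include CUR+ \cite{XJZ15}, divide-and-conquer factorization \cite{MTJ15} and CSMC \cite{KN26}. Their guarantees assume random observations and singular vectors or entries that are well spread. Wang and Singh \cite{WS18} treat more coherent matrices by choosing which entries to observe. In our setting $\Omega$ is fixed and arbitrary.

A general way to shrink a sum of costs is to approximate it at every value of the parameter, as in sensitivity sampling \cite{FL11}. Here that can require $\binom n2$ columns (Section~\ref{sec:discussion}). We use algorithmic stability \cite{BE02} instead. The idea of comparing a sample with the same sample enlarged by one column appears in \cite{CLMMPS15}. Resampling according to the previous solution goes back at least to Clarkson \cite{Clarkson95}. The gradient correction in our high-accuracy method is the one used in SVRG and DANE \cite{JZ13,SSZ14}.

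\subsection{Our contributions}

\begin{enumerate}
\item We bound the error of one round of column selection for every instance of \eqref{eq:general} (Theorem~\ref{thm:round}). The main new step is a deterministic inequality: adding a small multiple of the previous estimate to the solution compensates for leaving any one column out of the sample (Theorem~\ref{thm:missing}).
\item We show that $O(n/\eps^2)$ columns give relative error $\eps$, in $O(\log\log n)$ rounds for the completion problems (Theorem~\ref{thm:main}). We know of no earlier relative error guarantee for column selection in \eqref{eq:exact} or \eqref{eq:penal} with arbitrary data and missing patterns.
\item We prove a matching lower bound for adaptive column sampling (Theorem~\ref{thm:lower}). Uniform sampling is worse by a factor of order $n$, even when all columns have the same observed norm (Proposition~\ref{prop:uniform}).
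\item We solve the completion problems in $O(\log(n/\eps))$ passes with memory independent of $N$ (Theorem~\ref{thm:high}). This removes the factor $\sqrt n$ from the pass count of standard path following.
\end{enumerate}

\section{Iterated Columns Selected Matrix Completion (ICSMC)}

\subsection{Method overview}

The two stages communicate through an $n\times n$ matrix $D\succ0$. The \emph{cost} of column $j$ is
\begin{align}\label{eq:f}
f_j(D)=\min_{x\in\R^n}\Big\{\ell_j(x)+\tfrac12x^TD^{-1}x\Big\}.
\end{align}
Let $x_j(D)$ be the unique minimizer, let $y_j(D)=D^{-1}x_j(D)$, and let $X(D)$ have columns $x_j(D)$. Define
\begin{align}\label{eq:P}
F(D)=\sum_{j=1}^Nf_j(D),\qquad P(D)=\tfrac12\tr D+F(D).
\end{align}
Then $\Phi(X(D))\le P(D)$ and $\inf P=\Phi^*$ (Lemma~\ref{lem:basic}), so it suffices to make $P(D)$ small. Problem \eqref{eq:f} is a ridge regression on the columns of $D^{1/2}$. For the completion problems it has the solution
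\begin{align}\label{eq:closed}
y_j(D)=A_j^T(A_jDA_j^T+\lambda I)^{-1}b_j,\qquad f_j(D)=\tfrac12b_j^T(A_jDA_j^T+\lambda I)^{-1}b_j.
\end{align}

A \emph{round} takes a matrix $D\succ0$, parameters $\eta,\mu>0$ and sampling rates $p_j\ge0$.

\begin{description}
\item[Stage I: Sample and solve] \hfill\\
Draw column $j$ a number $\xi_j\sim\mathrm{Poisson}(p_j)$ of times, independently over $j$. Give it weight $w_j=\xi_j/p_j$, or $w_j=0$ if it is not drawn. Compute
\begin{align}\label{eq:stage1}
\tilde D=\operatorname*{arg\,min}_{Z\succ0}\ \tfrac12\tr Z+\sum_jw_jf_j(Z)-\mu\ln\det Z.
\end{align}
\item[Stage II: Ridge regression] \hfill\\
Set $D^+=\tilde D+\eta D$ and solve \eqref{eq:f} with $D^+$ for each column.
\end{description}

The minimizer in \eqref{eq:stage1} exists and is unique, because the objective is strictly convex and has compact sublevel sets.

Stage I is a smoothed nuclear norm problem on the drawn columns. Substitute $c_j=\sqrt{w_j}\,x_j$ and minimize over $Z$ first. This turns \eqref{eq:stage1} into
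\begin{align}\label{eq:smooth}
\underset{C}{\mathrm{minimize}}\ \sum_{i=1}^n\varphi_\mu(\sigma_i(C))+\sum_{j:\,w_j>0}w_j\ell_j\big(c_j/\sqrt{w_j}\big),\qquad \varphi_\mu(\sigma)=\inf_{t>0}\Big\{\frac t2+\frac{\sigma^2}{2t}-\mu\ln t\Big\},
\end{align}
where $\sigma_i(C)^2$ are the eigenvalues of $CC^T$. Note that $\varphi_0(\sigma)=\sigma$. The solution $\hat C$ gives $\tilde D=\mu I+(\mu^2I+\hat C\hat C^T)^{1/2}$. For the completion problems, the loss in \eqref{eq:smooth} is the original loss with the data $b_j$ replaced by $\sqrt{w_j}\,b_j$.

A round therefore differs from CSMC in the smoothing and in the form of the regression. When $\hat C$ has full row rank, the minimum-norm least squares fit of CSMC corresponds to $D=\hat C\hat C^T$. We use a regularized square root of that matrix.

Algorithm~\ref{alg:main} repeats the round with rates proportional to the current costs. Write $\mathrm{Round}(D,d,\eta)$ for the matrix $D^+$ obtained with
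\begin{align}\label{eq:rates}
p_j=\frac{d\,f_j(D)}{F(D)},\qquad \mu=\frac{F(D)}{\eta d}.
\end{align}
For the completion problems, set $\alpha=\rho$ and $\kappa=n+1$. For other losses, set $\alpha=\sum_j\min_x\{\ell_j(x)+\|x\|_2\}$ and $\kappa=n\sqrt N+1$. Let $\kappa_k=2^{2^k+k}$ for $k\ge0$.

\begin{algorithm}
\caption{ICSMC}\label{alg:main}
\begin{algorithmic}
\State Require: the losses $\ell_j$ and an accuracy $\eps\in(0,1]$
\State $D\leftarrow\alpha I$, \quad $k_0\leftarrow\min\{k\ge0:\kappa_k\ge\kappa\}$
\For{$k=k_0,k_0-1,\dots,1$}
\State $D\leftarrow\mathrm{Round}\big(D,\ 128\,n\,2^{-k},\ \kappa_{k-1}/(4\kappa_k)\big)$
\EndFor
\State $D\leftarrow\mathrm{Round}\big(D,\ 16n/\eps^2,\ \eps/4\big)$
\State\Return $\hat X=X(D)$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

All probabilities below refer to the choice of columns. The data are arbitrary and fixed. We begin with a single round.

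\begin{theorem}\label{thm:round}
Consider any instance of \eqref{eq:general}, any $D\succ0$ and any $\eta,\mu>0$. If $p_j\ge f_j(D)/(\eta\mu)$ for all $j$, then
\begin{align}
\E P(D^+)&\le\Phi^*+n\mu+\eta P(D),\label{eq:roundP}\\
\E F(D^+)&\le\Phi^*+\tfrac\eta4F(D).\label{eq:roundF}
\end{align}
\end{theorem}

With the rates \eqref{eq:rates} and $\eta=\sqrt{n/d}$, the expected error is at most $2\sqrt{n/d}\,P(D)$. The bound \eqref{eq:roundF} does not involve $\mu$, and this is what makes the first rounds converge doubly exponentially. The main result follows.

\begin{theorem}\label{thm:main}
For every instance of \eqref{eq:general} and every $\eps\in(0,1]$, the output of Algorithm~\ref{alg:main} satisfies
\[
\E\,\Phi(\hat X)\le(1+\eps)\,\Phi^*.
\]
The expected number of columns drawn in all rounds together is at most $(16\eps^{-2}+128)\,n$. The number of rounds is at most $1+\lceil\log_2\log_2\kappa\rceil$.
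\end{theorem}

For a completion problem with up to a million rows, the algorithm has at most five rounds. Since $\Phi(\hat X)-\Phi^*\ge0$, Markov's inequality shows that the best of $\lceil\log_2(1/\delta)\rceil$ independent runs has relative error at most $2\eps$ with probability at least $1-\delta$.

To state the lower bound, we specify how a method may access the data.

\begin{definition}\label{def:method}
A \emph{column sampling method} for \eqref{eq:exact} knows $n$ and $N$ and makes an arbitrary but bounded number of requests. Each request may depend on earlier answers and on internal randomness. It names a nonnegative function $\pi$ of a partially observed column and is of one of two kinds.
\begin{enumerate}
\item An \emph{estimate} returns a number between $\sum_j\pi(\Omega_j,b_j)$ and twice this sum.
\item A \emph{draw} returns an unordered collection that contains, independently for each $j$, a Poisson number of copies of $(\Omega_j,b_j)$ with mean $\pi(\Omega_j,b_j)$.
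\end{enumerate}
The method then outputs a rule that maps each partially observed column to a completion of it. Applying the rule to all columns gives $\hat X$. The method has \emph{accuracy} $\eps$ if $\E\|\hat X\|_*\le(1+\eps)\Phi^*$ for all inputs and all valid answers to the estimates.
\end{definition}

The sampling scores, the computation and the final rule are unrestricted. Some limit on the precision of the estimates is needed, since one exact real sum can encode the whole input.

ICSMC fits this definition. Given an estimate $\hat F\in[F(D),2F(D)]$, take $\mu=\hat F/(2\eta d)$ and $p_j=f_j(D)/(\eta\mu)$. This does not increase $\mu$ and at most doubles the number of columns. An estimate of $\rho^2$ suffices for the starting point (Lemma~\ref{lem:start}).

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $n\ge10^4$ and $\eps\le\eps_0$. Every column sampling method with accuracy $\eps$ draws, on some input with $n$ rows, at least
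\[
c\,\min\{n/\eps^2,\ n^2/\eps\}
\]
columns in expectation. This holds even if each column has two observed entries, both in $\{-1,1\}$.
\end{theorem}

The optimal number of columns is therefore $\Theta(n/\eps^2)$ for $1/n\le\eps\le\eps_0$. The next result covers the uniform sampling used in CSMC.

\begin{proposition}\label{prop:uniform}
Consider \eqref{eq:exact} with $\|b_1\|_2=\dots=\|b_N\|_2$, and one draw with $p_j=d/N$. A round with suitable $D,\eta,\mu$ has expected relative error at most $n\sqrt{2/d}$. For integers $d\ge n\ge3$, any rule computed from such a draw has expected relative error at least $c\min\{1,n/\sqrt d\}$ on some such input, where $c>0$ is an absolute constant.
\end{proposition}

Higher accuracy is possible if Stage II also returns a few aggregate quantities, which Definition~\ref{def:method} does not allow. Consider a completion problem and put
\[
R_j(D)=A_j^T(A_jDA_j^T+\lambda I)^{-1}A_j.
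\]
For the current $D$, write $y_j=y_j(D)$. Define quadratic forms on the space of symmetric matrices $\Delta$, and their leverage scores, by
\begin{align}\label{eq:tau}
Q_j(\Delta)=\|\Delta y_j\|^2_{R_j(D)},\qquad Q=\sum_jQ_j,\qquad \tau_j=\tr(Q^\dagger Q_j).
\end{align}
Here each form is identified with its matrix, and $\dagger$ is the pseudoinverse. Then $Q_j\le\tau_jQ$ and $\sum_j\tau_j\le n^2$.

\begin{algorithm}
\caption{High-accuracy ICSMC}\label{alg:high}
\begin{algorithmic}
\State Require: a completion problem, $\eps,\delta\in(0,1)$ and a step $h\in(0,1/2]$
\State $t_0\leftarrow\lceil h^{-1}\ln(8n/\eps)\rceil$, \quad $K\leftarrow2+nh^2$, \quad $L\leftarrow24\cdot10^6K^4\ln(4n^2t_0/\delta)$
\State $\mu\leftarrow2\rho$, \quad $D\leftarrow2\mu I$
\For{$t=1,\dots,t_0$}
\State $\mu\leftarrow(1-h)\mu$; compute $y_j$ and $\tau_j$ at $D$
\State keep column $j$ independently with probability $p_j=\min\{1,L\tau_j\}$
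\State $w_j\leftarrow1/p_j$ if column $j$ is kept, and $w_j\leftarrow0$ otherwise
\State $W\leftarrow I+\sum_j(w_j-1)y_jy_j^T$
\State $D\leftarrow\arg\min_{Z\succ0}\ \frac12\tr(WZ)+\sum_jw_jf_j(Z)-\mu\ln\det Z$ \Comment{Fail if there is no minimizer.}
\EndFor
\State\Return $\hat X=X(D)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:high}
For every completion problem, Algorithm~\ref{alg:high} returns $\hat X$ with $\Phi(\hat X)\le(1+\eps)\Phi^*$ with probability at least $1-\delta$. Each of its $t_0$ rounds keeps at most $Ln^2$ columns in expectation. In particular:
\begin{enumerate}
\item $h=1/2$ gives $O(\log(n/\eps))$ rounds of $O(n^6\log(nt_0/\delta))$ columns;
\item $h=1/(2\sqrt n)$ gives $O(\sqrt n\log(n/\eps))$ rounds of $O(n^2\log(nt_0/\delta))$ columns.
\end{enumerate}
\end{theorem}

We have not optimized the constant in $L$ or the exponent $6$.

\subsubsection{Discussion}\label{sec:discussion}

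\paragraph{Number of columns} Table~\ref{tab:results} collects the bounds. The matrix $D$ has $n(n+1)/2$ parameters, yet $O(n)$ columns give constant accuracy, even if each column has only two observed entries. Approximating $F$ everywhere cannot achieve this. To see why, take $\lambda=0$ and one column with entries $(1,1)$ for each pair of rows. At $D=I-(1-\gamma)(e_ie_l^T+e_le_i^T)$, the column on rows $i,l$ has cost $1/\gamma$ and every other column has cost $1$. Letting $\gamma\to0$ shows that a weighted subset which approximates $F(D)$ for all $D$ must contain all $\binom n2$ columns.

\begin{table}[h]
\caption{Worst-case bounds for \eqref{eq:exact} at relative error $\eps$. The symbol $\tilde O$ hides the factor $\log(nt_0/\delta)$.}\label{tab:results}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Method&Columns&Rounds&Lower bound\\
\midrule
Uniform sampling, equal norms&$O(n^2/\eps^2)$&$1$&$\Omega(n^2/\eps^2)$\\
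Algorithm~\ref{alg:main}&$O(n/\eps^2)$ in total&$O(\log\log n)$&$\Omega(n/\eps^2)$ for $\eps\ge1/n$\\
Algorithm~\ref{alg:high}, short steps&$\tilde O(n^2)$ per round&$O(\sqrt n\log(n/\eps))$&--\\
Algorithm~\ref{alg:high}, long steps&$\tilde O(n^6)$ per round&$O(\log(n/\eps))$&--\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Meaning of the guarantee} The theorems control the objective value. For \eqref{eq:exact}, the output agrees with every observed entry and has nearly minimal nuclear norm. For \eqref{eq:penal}, the optimality of a minimizer $X^*$ also gives $\|\RO(\hat X-X^*)\|_F^2\le2\lambda(\Phi(\hat X)-\Phi^*)$. If the full program has a unique minimizer, then by compactness all solutions with relative error $\eps$ tend to it as $\eps\to0$. Thus Algorithm~\ref{alg:high} approaches $M$ whenever \eqref{eq:exact} recovers $M$. We make no claim that the convex program predicts well on arbitrary data.

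\paragraph{Robustness} Noise, sparse corruptions and the propagation of errors between the stages are left open in \cite{KN26}. Noise and corruptions only change the losses $\ell_j$, so Theorem~\ref{thm:main} applies to them as stated. An inexact solution of Stage I has a bounded multiplicative effect on Stage II, with no dependence on the conditioning of the data (Remark~\ref{rem:inexact}).

\subsection{Implementation}

\subsubsection{ICSMC}
A round needs two passes, one to compute $F(D)$ and one to draw the columns. Only $D$ and the drawn columns are stored. For the completion problems, \eqref{eq:closed} is one linear system of size $|\Omega_j|$ per column. All cost evaluations together take $O(\log\log n\cdot\sum_j|\Omega_j|^3)$ arithmetic operations, and they are independent across columns. The size of Stage I does not depend on $N$. The output can be kept in the form $\hat X=DY$ with $Y$ supported on $\Omega$.

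\subsubsection{High-accuracy ICSMC}
One pass accumulates $Q$ and $\sum_jy_jy_j^T$, and a second pass selects the columns. The form $Q_j$ involves only the entries of $\Delta$ in $\Omega_j\times\Omega_j$. A pass therefore takes $O(\sum_j|\Omega_j|^4)$ operations, plus a number polynomial in $n$. If the subproblem has a minimizer, its optimality condition forces $W\succ0$. It is then problem \eqref{eq:smooth} with $\sigma_i(W^{1/2}C)$ in place of $\sigma_i(C)$.

\section{Proofs and supporting theorems}

We first record standard properties of the variational formulation. We then prove the upper bounds, the lower bounds and the high-accuracy result.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item On the positive definite cone, $f_j$ is finite, nonnegative, convex, nonincreasing and differentiable, with $\nabla f_j(D)=-\frac12y_j(D)y_j(D)^T$.
\item For all $D\succ0$, all $X$ and all $\gamma>0$,
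\[
\Phi(X(D))\le P(D),\qquad P\big((XX^T)^{1/2}+\gamma I\big)\le\Phi(X)+n\gamma/2.
\]
Hence $\inf P=\Phi^*$.
\item If $g$ is convex and differentiable and $Z_0$ minimizes $g-\mu\ln\det$, then $g(Z_0)\le g(Z)+n\mu$ for all $Z\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $x^TD^{-1}x$ is jointly convex and is nonincreasing in $D$. Convexity and monotonicity survive minimization over $x$. The smooth function $Z\mapsto\ell_j(x_j(D))+\frac12x_j(D)^TZ^{-1}x_j(D)$ lies above $f_j$ and touches it at $D$. Its gradient at $D$ is therefore the only subgradient of $f_j$. This proves the first part.

For the second part, use $\|X\|_*\le\|D^{1/2}\|_F\|D^{-1/2}X\|_F\le\frac12\tr D+\frac12\tr(X^TD^{-1}X)$. For $D=(XX^T)^{1/2}+\gamma I$, the right side is at most $\|X\|_*+n\gamma/2$.

For the third part, $\nabla g(Z_0)=\mu Z_0^{-1}$ gives $g(Z)\ge g(Z_0)+\mu\tr(Z_0^{-1}Z)-n\mu$.
\end{proof}

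\begin{lemma}\label{lem:start}
For a completion problem, $X=0$ is optimal if $\lambda\ge\rho$, and $\Phi^*\ge\rho-\lambda/2\ge\rho/2$ otherwise. The starting point of Algorithm~\ref{alg:main} satisfies $F(\alpha I)\le\Phi^*$ and $P(\alpha I)\le\kappa\Phi^*$. For \eqref{eq:exact}, the same holds for every $\alpha\in[\rho,2\rho]$.
\end{lemma}

\begin{proof}
Let $s=\|\RO(X)\|_F\le\|X\|_*$. For $\lambda=0$, a feasible $X$ has $s=\rho$. For $\lambda>0$, we have $\Phi(X)\ge s+(\rho-s)^2/(2\lambda)$. The minimum of this bound over $s\ge0$ is $\Phi(0)$ if $\lambda\ge\rho$, and $\rho-\lambda/2$ otherwise. By \eqref{eq:closed}, $F(\alpha I)\le\rho/2$ for $\alpha\ge\rho$. Since $P(\alpha I)=n\alpha/2+F(\alpha I)$, the claims for the completion problems follow.

For other losses, let $X^*$ be optimal. The inequalities $\|X\|_*\le\sum_j\|x_j\|_2\le\sqrt N\|X\|_*$ give $\Phi^*\le\alpha\le\sqrt N\Phi^*$. Therefore $F(\alpha I)\le\sum_j\ell_j(x_j^*)+\|X^*\|_F^2/(2\alpha)\le\Phi^*$, and $P(\alpha I)\le\kappa\Phi^*$.
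\end{proof}

\subsection{Upper bounds}

The next theorem compares the solutions of Stage I with and without one additional column.

\begin{theorem}\label{thm:missing}
Let $g$ be convex and differentiable on the positive definite cone, and let $w,\mu>0$. Suppose that $Z_0$ minimizes $g-\mu\ln\det$ and $Z_1$ minimizes $g+wf_j-\mu\ln\det$. If $D\succ0$ and $\eta>0$ satisfy $wf_j(D)\le\eta\mu$, then
\[
f_j(Z_0+\eta D)\le f_j(Z_1)+\tfrac\eta4f_j(D).
\]
\end{theorem}

\begin{proof}
Set $x=x_j(Z_1)$ and $y=y_j(Z_1)$, and let
\[
a=\tfrac12x^TZ_1^{-1}x=\tfrac12y^TZ_1y,\qquad c=\frac\mu w,\qquad\theta=\frac a{a+c}\in[0,1).
\]
We first show that
\begin{align}\label{eq:stable}
Z_0\succeq(1-\theta)Z_1.
\end{align}
The optimality conditions are $\nabla g(Z_0)=\mu Z_0^{-1}$ and $\nabla g(Z_1)=\mu Z_1^{-1}+\frac w2yy^T$. Let $t_1,\dots,t_n>0$ be the eigenvalues of $Z_1^{-1}Z_0$. The gradient of a convex function is monotone, so
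\[
0\le\langle\nabla g(Z_1)-\nabla g(Z_0),Z_1-Z_0\rangle=\frac w2y^T(Z_1-Z_0)y-\mu\sum_i\frac{(1-t_i)^2}{t_i}.
\]
Let $t=\min_it_i$, so that $Z_0\succeq tZ_1$. If $t\ge1$, then \eqref{eq:stable} holds. Otherwise the display gives $\mu(1-t)^2/t\le wa(1-t)$. Hence $1/t\le1+a/c=1/(1-\theta)$, which proves \eqref{eq:stable}.

Now set $\bar x=x_j(D)$, $\bar\ell=\ell_j(\bar x)$ and $\bar a=\frac12\bar x^TD^{-1}\bar x$, so that $f_j(D)=\bar\ell+\bar a$. Joint convexity and homogeneity give, for $A,B\succ0$,
\[
(u+v)^T(A+B)^{-1}(u+v)\le u^TA^{-1}u+v^TB^{-1}v.
\]
Apply this with $u=(1-\theta)x$, $A=(1-\theta)Z_1$, $v=\theta\bar x$ and $B=\eta D$, and use $u+v$ as a candidate in \eqref{eq:f}. By \eqref{eq:stable} and the convexity of $\ell_j$,
\begin{align*}
f_j(Z_0+\eta D)&\le(1-\theta)\ell_j(x)+\theta\bar\ell+(1-\theta)a+\theta^2\bar a/\eta\\
&\le f_j(Z_1)-\theta a+\theta\bar\ell+\theta^2\bar a/\eta.
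\end{align*}
The second line uses $\ell_j(x)\ge0$. By the hypothesis, $\theta a=\theta^2(a+c)\ge\theta^2c\ge\theta^2(\bar a+\bar\ell)/\eta$. Therefore
\[
f_j(Z_0+\eta D)\le f_j(Z_1)+\bar\ell\,(\theta-\theta^2/\eta)\le f_j(Z_1)+\eta\bar\ell/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
If $p_j=0$, then $f_j(D)=0$. This forces $\ell_j(0)=0$, so $f_j$ vanishes identically, and we discard such columns. Write $\tilde F=\sum_jw_jf_j$ and $\tilde P=\frac12\tr+\tilde F$. For each fixed $Z$, we have $\E\tilde P(Z)=P(Z)$.

Regard $\tilde D=\tilde D(\xi)$ as a function of the counts. Theorem~\ref{thm:missing} with $g=\tilde P$ and $w=1/p_j$ shows that, for every $\xi$,
\[
f_j(D^+)\le f_j\big(\tilde D(\xi+e_j)\big)+\tfrac\eta4f_j(D).
\]
Independent Poisson variables satisfy $\E\,u(\xi+e_j)=\E[\xi_ju(\xi)]/p_j$ for every nonnegative function $u$. Taking expectations and summing over $j$, we obtain
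\begin{align}\label{eq:transfer}
\E F(D^+)\le\E\tilde F(\tilde D)+\tfrac\eta4F(D).
\end{align}

Fix $Z\succ0$. By Lemma~\ref{lem:basic}, $\tilde P(\tilde D)\le\tilde P(Z)+n\mu$. Adding $\frac12\E\tr D^+$ to \eqref{eq:transfer} gives
\[
\E P(D^+)\le\E\tilde P(\tilde D)+\eta P(D)\le P(Z)+n\mu+\eta P(D).
\]
The infimum over $Z$ is \eqref{eq:roundP}.

For \eqref{eq:roundF}, compare $\tilde D$ with the candidate $\tilde D+Z$ in \eqref{eq:stage1}. The candidate has a larger determinant, so $\tilde P(\tilde D)\le\tilde P(\tilde D+Z)$. Since $\tilde F$ is nonincreasing,
\[
\tilde F(\tilde D)\le\tfrac12\tr Z+\tilde F(\tilde D+Z)\le\tilde P(Z).
\]
Thus $\E\tilde F(\tilde D)\le\inf P=\Phi^*$, and \eqref{eq:transfer} gives \eqref{eq:roundF}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:round} conditionally on the earlier rounds. With the parameters \eqref{eq:rates},
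\begin{align}\label{eq:rec}
\E P(D^+)\le\Phi^*+\frac n{\eta d}\,\E F(D)+\eta\,\E P(D).
\end{align}
Every round has $\eta\le1$. By Lemma~\ref{lem:start} and \eqref{eq:roundF}, $\E F(D)\le2\Phi^*$ throughout the algorithm.

We claim that $\E P(D)\le\kappa_k\Phi^*$ when $k$ iterations of the loop remain. For $k=k_0$ this is Lemma~\ref{lem:start}. Since $\kappa_k=2^{2-k}\kappa_{k-1}^2$, iteration $k$ has $n/(\eta d)=\kappa_{k-1}/8$ and $\eta\kappa_k=\kappa_{k-1}/4$. As $\kappa_{k-1}\ge2$, inequality \eqref{eq:rec} gives
\[
\E P(D^+)\le\Big(1+\frac{\kappa_{k-1}}4+\frac{\kappa_{k-1}}4\Big)\Phi^*\le\kappa_{k-1}\Phi^*.
\]
This proves the claim. After the loop, $\E P(D)\le\kappa_0\Phi^*=2\Phi^*$.

The last round has $n/(\eta d)=\eta=\eps/4$, so \eqref{eq:rec} gives $\E P(D^+)\le(1+\eps)\Phi^*$. By Lemma~\ref{lem:basic}, the same bound holds for $\E\Phi(\hat X)$. The values of $d$ add up to at most $128n+16n/\eps^2$, and $k_0\le\lceil\log_2\log_2\kappa\rceil$.
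\end{proof}

\begin{remark}\label{rem:inexact}
Let $\psi(t)=t-1-\ln t$ and $0<\gamma\le1$. Suppose that $Z$ solves \eqref{eq:stage1} up to an additive error $\mu\gamma^2/8$. By the convexity of $\tilde P$, this error is at least $\mu\sum_i\psi(t_i)$, where $t_i$ are the eigenvalues of $\tilde D^{-1}Z$. Hence $(1+\gamma)^{-1}\le t_i\le1+\gamma$. Using $Z$ in place of $\tilde D$ therefore increases $P(D^+)$ and $F(D^+)$ by a factor of at most $1+\gamma$.
\end{remark}

\subsection{Lower bounds}

The hard input consists of independent blocks, and we first describe one of them. Let $k\ge10^4$ and $q\ge\sqrt k$ be integers, and put $\beta=1/q$. Thus $\beta^2k\le1$ and $\beta\le0.01$. Let $S=(s_{il})$ be a symmetric $k\times k$ matrix with zero diagonal and all other entries in $\{-1,1\}$, and put $G=I+\beta S$.

For $i<l$ and $\sigma=\pm1$, a column of \emph{type} $(i,l,\sigma)$ is observed only in rows $i$ and $l$, where it equals $v_\sigma=(1,\sigma)^T$. The block contains $(q+\sigma s_{il})^2$ columns of this type. In the analysis we divide all entries by $q\sqrt{2(k-1)}$, which does not affect relative errors.

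Write $D_{[il]}$ for the principal submatrix of $D$ on rows $i,l$. We have $G_{[il]}v_\sigma=(1+\sigma\beta s_{il})v_\sigma$ and $\sum_\sigma v_\sigma v_\sigma^T=2I$. Hence \eqref{eq:closed} gives
\[
F(D)=\frac1{2(k-1)}\sum_{i<l}\tr\big(G_{[il]}(D_{[il]})^{-1}G_{[il]}\big).
\]
Also $\tr D=\frac1{k-1}\sum_{i<l}\tr D_{[il]}$. Completing the square with $\Delta=D-G$, we find
\begin{align}\label{eq:square}
P(D)=k+\frac1{2(k-1)}\sum_{i<l}\tr\big(\Delta_{[il]}(D_{[il]})^{-1}\Delta_{[il]}\big).
\end{align}
The optimal value of the block is therefore $k$ if $G\succ0$. In all cases it is at most $P(I)=k(1+\beta^2/2)\le2k$.

A rule assigns a completion $x_{il\sigma}\in\R^k$ to each type. Define
\[
D_0=\Big(\frac1{2(k-1)}\sum_{i<l}\sum_\sigma x_{il\sigma}x_{il\sigma}^T\Big)^{1/2}.
\]
This matrix is determined by the rule alone. The next lemma shows that a good rule reveals $S$.

\begin{lemma}\label{lem:decode}
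Let $X$ be the rescaled completion of the block given by the rule. If $\|X\|_*<k+10^{-4}\beta^2k$, then $s_{il}(D_0)_{il}>0$ for at least $99\%$ of the pairs $i<l$.
\end{lemma}

\begin{proof}
Let $D_1=(XX^T)^{1/2}$, $D=D_1+\gamma I$ and $\Delta=D-G$. For small $\gamma>0$, Lemma~\ref{lem:basic} gives $P(D)-k\le10^{-4}\beta^2k\le10^{-4}$.

By the Cauchy--Schwarz inequality, each of the $k-1$ traces in \eqref{eq:square} that involve row $i$ is at least $\Delta_{ii}^2/D_{ii}$. Thus $(D_{ii}-1)^2/(2D_{ii})\le10^{-4}$, and so $D_{ii}\le2$ for every $i$. It follows that $D_{[il]}\preceq4I$, and \eqref{eq:square} gives $P(D)-k\ge\|\Delta\|_F^2/(8k)$. Letting $\gamma\to0$ and using $\|G\|_F^2\le2k$, we obtain
\[
\|D_1-G\|_F\le0.03\,\beta k,\qquad\|D_1\|_F\le1.5\sqrt k.
\]

Every type has between $(1-\beta)^2q^2$ and $(1+\beta)^2q^2$ copies, so $(1-\beta)^2D_0^2\preceq D_1^2\preceq(1+\beta)^2D_0^2$. The square root is operator monotone, which gives $-2\beta D_1\preceq D_0-D_1\preceq2\beta D_1$. Whenever $-B\preceq A\preceq B$, we have $\|B\|_F^2-\|A\|_F^2=\tr((B-A)(B+A))\ge0$. Hence
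\[
\|D_0-D_1\|_F\le3\beta\sqrt k\le0.03\,\beta k.
\]
Together these bounds give $\|D_0-G\|_F^2\le0.0036\,\beta^2k^2$. Each pair with $s_{il}(D_0)_{il}\le0$ contributes at least $2\beta^2$ to the left side. The number of such pairs is at most $0.0018k^2\le0.01\binom k2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There is an absolute constant $C_0\ge1$ such that, for independent uniform signs, $\|S\|_2\le C_0\sqrt k$ with probability at least $0.9$ \cite[Corollary 4.4.8]{Vershynin18}. Set
\[
q=\big\lfloor(2\cdot10^5\eps)^{-1/2}\big\rfloor,\qquad k=\min\big\{n,\lfloor q^2/(4C_0^2)\rfloor\big\},\qquad m=\lfloor n/k\rfloor.
\]
For small enough $\eps_0$, we have $k\ge10^4$. Place $m$ blocks on disjoint sets of rows, with all signs independent and uniform. The number of columns does not depend on the signs. In each block, $G\succ0$ with probability at least $0.9$.

Let $\mathcal T$ be the transcript of the method, including its internal randomness. Let $\mathcal I$ be the mutual information between $\mathcal T$ and the signs. We bound $\mathcal I$ from both sides.

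\emph{An accurate method learns most signs.} The nuclear norm of a matrix is at least the sum of the nuclear norms of its diagonal blocks, with equality if all other entries vanish. Thus $\Phi^*$ is the sum of the block optima and is at most $2km$. Moreover, $\|\hat X\|_*-\Phi^*$ is at least the sum of the nonnegative errors of the blocks.

A uniformly chosen block therefore has expected error at most $2\eps k\le10^{-5}\beta^2k$. By Markov's inequality, with probability at least $0.8$ this block has both $G\succ0$ and error below $10^{-4}\beta^2k$. By Lemma~\ref{lem:decode}, the signs can be guessed from $\mathcal T$ with average error probability at most $0.21<1/4$. Let $H_2$ be the binary entropy in nats. Independence of the signs, Fano's inequality and the concavity of $H_2$ give
\begin{align}\label{eq:fano}
\mathcal I\ge m\binom k2\big(\ln2-H_2(1/4)\big)\ge\frac m8\binom k2.
\end{align}

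\emph{Each column carries little information.} Consider a reference experiment in which every type has $q^2$ copies. For a function $\pi$, let $\Sigma_0$ be its sum over the reference columns. On our inputs the true sum lies between $(1-\beta)^2\Sigma_0$ and $(1+\beta)^2\Sigma_0$. So $(1+\beta)^2\Sigma_0$ is a valid estimate that does not depend on the signs. We return it in both experiments.

In a draw, the counts of the types are independent Poisson variables. If a count has mean $v$ in the reference experiment, then it has mean $u=(1\pm\beta)^2v$ on the input. The Kullback--Leibler divergence between the two counts is
\[
u\ln(u/v)-u+v\le(u-v)^2/v\le5\beta^2u.
\]
By the chain rule, the divergence of the law of $\mathcal T$ from its reference law is at most $5\beta^2$ times the expected number of columns drawn. Mutual information is at most the average divergence from any fixed law. Hence $\mathcal I\le5\beta^2\bar d$, where $\bar d$ is the expected number of columns averaged over the signs.

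With \eqref{eq:fano} and $mk\ge n/2$, this gives $\bar d\ge nq^2(k-1)/160$. The theorem follows because $q^2=\Theta(1/\eps)$ and $k=\Theta(\min\{n,1/\eps\})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Take $D=(\rho/\sqrt n)I$, $\eta=\sqrt{n/(2d)}$ and $\mu=\rho/\sqrt{2d}$. Then $f_j(D)=\sqrt n\rho/(2N)=\eta\mu d/N$ and $P(D)=\sqrt n\rho$. By Theorem~\ref{thm:round}, the expected error is at most $n\sqrt{2/d}\,\rho$, and $\rho\le\Phi^*$.

For the lower bound, take $N=4d$ and choose $m=\lfloor(n-1)/2\rfloor$ disjoint pairs among rows $2,\dots,n$. Each pair gets an independent uniform sign $s$ and two columns. On the rows of the pair, the first column is $(1,s)^T/\sqrt2$. The second column is $1$ in the first row and is unobserved in the second. All other entries of both columns are observed zeros. The remaining columns are fully observed copies of $e_1$.

If the missing entry of a pair is filled with $x$, the squared nuclear norm of its $2\times2$ block is $2+x^2+\sqrt2\,|x-s|$. The minimum is $3/2+\sqrt2$, while the value is at least $2+\sqrt2$ when $xs\le0$. In the latter case the nuclear norm of the block exceeds its minimum by more than $0.1$.

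With probability $e^{-1/4}\ge3/4$, the first column of the pair is not drawn. Given this event, $x$ is independent of $s$. The expected total error is therefore at least $3m/80$. Since $\Phi^*\le2\sqrt d+2m$, the claim follows.
\end{proof}

\subsection{High accuracy}

We now consider a completion problem. Let $P_\mu=P-\mu\ln\det$, and let $D_\mu$ be its minimizer. Call $D$ \emph{$\mu$-centered} if $P_\mu(D)\le P_\mu(D_\mu)+\mu/8$. We will show that each round of Algorithm~\ref{alg:high} preserves this property.

Define the Bregman divergences
\[
B_j(Z,D)=f_j(Z)-f_j(D)-\langle\nabla f_j(D),Z-D\rangle,\qquad B=\sum_jB_j.
\]
Let $\psi(t)=t-1-\ln t$, and let $t_i$ be the eigenvalues of $D_\mu^{-1}Z$. Since $\nabla P_\mu(D_\mu)=0$,
\begin{align}\label{eq:gap}
P_\mu(Z)-P_\mu(D_\mu)=B(Z,D_\mu)+\mu\sum_i\psi(t_i).
\end{align}

\begin{lemma}\label{lem:breg}
For $Z,D\succ0$,
\begin{align}
y_j(Z)-y_j(D)&=-R_j(Z)(Z-D)y_j(D),\label{eq:ydiff}\\
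2B_j(Z,D)&=\|y_j(Z)-y_j(D)\|^2_{Z+\lambda I}=\|(Z-D)y_j(D)\|^2_{R_j(Z)}.\label{eq:breg}
\end{align}
Moreover, $R_j(Z)\preceq Z^{-1}$. If $Z\preceq tD$ with $t\ge1$, then $R_j(D)\preceq tR_j(Z)$.
\end{lemma}

\begin{proof}
The vectors $y_j(D)$ and $y_j(Z)$ are supported on $\Omega_j$. Let $y$ and $y'$ be their restrictions. Put $\hat D=A_jDA_j^T+\lambda I$ and $\hat Z=A_jZA_j^T+\lambda I$, so that $\hat Dy=b_j=\hat Zy'$. Then $\hat Z(y'-y)=-(\hat Z-\hat D)y$, which is \eqref{eq:ydiff}. Also
\[
2B_j(Z,D)=y'^T\hat Zy'-2y^T\hat Dy+y^T\hat Zy=(y'-y)^T\hat Z(y'-y),
\]
which gives \eqref{eq:breg}. The matrix $Z^{1/2}R_j(Z)Z^{1/2}$ is an orthogonal projection when $\lambda=0$ and decreases with $\lambda$. This proves $R_j(Z)\preceq Z^{-1}$. The last claim follows from $\hat Z\preceq t\hat D$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $D$ be $\mu$-centered. Then $\frac12D_\mu\preceq D\preceq2D_\mu$. Let $0<h\le1/2$, $\mu'=(1-h)\mu$, $K=2+nh^2$ and $T=D_{\mu'}$. Then
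\[
\frac1{4K}D\preceq T\preceq2KD,\qquad 2B(T,D)\le10K\mu'.
\]
\end{lemma}

\begin{proof}
Both $\psi(1/2)$ and $\psi(2)$ exceed $1/8$. So \eqref{eq:gap} gives the first claim, and also $B(D,D_\mu)\le\mu/8$.

Let $t_i$ be the eigenvalues of $D_\mu^{-1}T$. From $\nabla P(D_\mu)=\mu D_\mu^{-1}$ and $\nabla P(T)=\mu'T^{-1}$,
\[
0\le B(T,D_\mu)+B(D_\mu,T)=\langle\nabla P(T)-\nabla P(D_\mu),T-D_\mu\rangle=\sum_i\big(\mu+\mu'-\mu t_i-\mu'/t_i\big).
\]
Each term is at most $(\sqrt\mu-\sqrt{\mu'})^2\le h^2\mu$. Consequently $B(T,D_\mu)\le K\mu$, and each term is at least $-nh^2\mu$. The latter gives $\mu t_i+\mu'/t_i\le K\mu$, so $1/(2K)\le t_i\le K$. This proves the bounds on $T$.

Finally, $T+\lambda I\preceq2K(D+\lambda I)$. Applying the triangle inequality through $y_j(D_\mu)$ in \eqref{eq:breg} gives
\[
2B(T,D)\le4B(T,D_\mu)+8K\,B(D,D_\mu)\le5K\mu\le10K\mu'.\qedhere
\]
\end{proof}

We use the following consequence of the matrix Bernstein inequality.

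\begin{theorem}[From Theorem 1.4 in Tropp \cite{Tropp12}]\label{thm:tropp}
Let $H_j\succeq0$ be $r\times r$ matrices with $\sum_jH_j\preceq I$, and let $\zeta,\delta'\in(0,1)$. Let the $w_j$ be independent, equal to $1/p_j$ with probability $p_j$ and to $0$ otherwise. If $p_j\ge\min\{1,3\zeta^{-2}\|H_j\|_2\ln(2r/\delta')\}$ for all $j$, then $\|\sum_j(w_j-1)H_j\|_2\le\zeta$ with probability at least $1-\delta'$.
\end{theorem}

The next target $T$ may be far from $D$, and the algorithm does not know it. However, $T$ does not depend on the new sample. It is therefore enough to control the gradient and the Hessian of the sampled objective at this one point.

\begin{theorem}\label{thm:center}
Suppose that a round of Algorithm~\ref{alg:high} starts from a $\mu$-centered matrix $D$, and let $\mu'=(1-h)\mu$. With probability at least $1-\delta/t_0$, its subproblem has a unique minimizer, and this minimizer is $\mu'$-centered.
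\end{theorem}

\begin{proof}
If $\tau_j=0$, then $Q_j(I)=0$, so $b_j=0$ and $f_j$ vanishes. We discard such columns. Set
\[
T=D_{\mu'},\qquad\Delta_0=T-D,\qquad y_j=y_j(D),\qquad z_j=y_j(T)-y_j.
\]
For symmetric $\Delta$, define $|\Delta|=\|T^{-1/2}\Delta T^{-1/2}\|_F$ and
\[
Q_j'(\Delta)=\|\Delta y_j\|^2_{R_j(T)},\qquad H_j(\Delta)=\|\Delta y_j(T)\|^2_{R_j(T)}.
\]
Let $Q'$ and $H$ be the sums over $j$, and define a norm by $\|\Delta\|_{\rm loc}^2=H(\Delta)/\mu'+|\Delta|^2$.

\emph{Step 1: concentration.} Lemmas~\ref{lem:breg} and~\ref{lem:step} give
\begin{align}\label{eq:compare}
Q_j'\le4KQ_j\le4K\tau_jQ\le8K^2\tau_jQ',\qquad Q'(\Delta_0)=2B(T,D)\le10K\mu'.
\end{align}
Since $R_j(T)\preceq T^{-1}$, identity \eqref{eq:breg} also gives
\begin{align}\label{eq:zbound}
\|\Delta z_j\|^2_{R_j(T)}\le|\Delta|^2\,\|z_j\|_T^2\le|\Delta|^2\,Q_j'(\Delta_0).
\end{align}
On pairs $u=(\Delta_1,\Delta_2)$ and $u'=(\Delta_1',\Delta_2')$ of symmetric matrices, define
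\[
q_j(u,u')=(\Delta_1y_j+\Delta_2z_j)^TR_j(T)(\Delta_1'y_j+\Delta_2'z_j),\qquad \nu(u)^2=2Q'(\Delta_1)+20K\mu'|\Delta_2|^2.
\]
By \eqref{eq:compare} and \eqref{eq:zbound}, we have $\sum_jq_j(u,u)\le\nu(u)^2$ and $q_j(u,u)\le8K^2\tau_j\nu(u)^2$.

Apply Theorem~\ref{thm:tropp} to the forms $q_j$, written in an orthonormal basis for $\nu$ modulo its kernel. The dimension is at most $2n^2$. Take $\zeta=1/(1000K)$ and $\delta'=\delta/t_0$. The constant $L$ was chosen to satisfy the condition on $p_j$. With probability at least $1-\delta/t_0$,
\begin{align}\label{eq:event}
\Big|\sum_j(w_j-1)q_j(u,u')\Big|\le\zeta\,\nu(u)\nu(u')\qquad\text{for all }u,u'.
\end{align}
We assume \eqref{eq:event} from now on.

\emph{Step 2: the Hessian and the gradient at $T$.} Since $y_j=y_j(T)-z_j$, we have $Q'(\Delta)\le2H(\Delta)+20K\mu'|\Delta|^2$. Therefore
\[
\nu(\Delta,\Delta/2)^2\le\nu(\Delta,\Delta)^2\le60K\mu'\|\Delta\|_{\rm loc}^2,\qquad\nu(\Delta_0,0)^2\le20K\mu'.
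\]
For $u=(\Delta,\Delta)$, we have $q_j(u,u)=H_j(\Delta)$. So \eqref{eq:event} implies
\begin{align}\label{eq:hess}
\sum_jw_jH_j(\Delta)+\mu'|\Delta|^2\ge0.94\,\mu'\|\Delta\|_{\rm loc}^2.
\end{align}
Let $J$ be the objective of the subproblem. Subtracting $\nabla P_{\mu'}(T)=0$ from $\nabla J(T)$ gives
\[
\nabla J(T)=\tfrac12\sum_j(w_j-1)\big(y_jy_j^T-y_j(T)y_j(T)^T\big).
\]
By \eqref{eq:ydiff}, $z_j=-R_j(T)\Delta_0y_j$. Hence
\[
\tfrac12\big(y_j^T\Delta y_j-y_j(T)^T\Delta y_j(T)\big)=-z_j^T\Delta(y_j+z_j/2)=q_j\big((\Delta_0,0),(\Delta,\Delta/2)\big).
\]
Using \eqref{eq:event} again, we obtain
\begin{align}\label{eq:grad}
|\langle\nabla J(T),\Delta\rangle|\le\sqrt{1200}\,\zeta K\mu'\|\Delta\|_{\rm loc}\le0.035\,\mu'\|\Delta\|_{\rm loc}.
\end{align}

\emph{Step 3: locating the minimizer.} Let $\|\Delta\|_{\rm loc}\le1/4$. The eigenvalues $t_i$ of $T^{-1}(T+\Delta)$ lie in $[3/4,5/4]$ and satisfy $\sum_i(t_i-1)^2=|\Delta|^2$. On this interval, $\frac14(t-1)^2\le\psi(t)\le(t-1)^2$. By Lemma~\ref{lem:breg}, $\frac12R_j(T)\preceq R_j(T+\Delta)\preceq2R_j(T)$, and so
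\[
\tfrac14H_j(\Delta)\le B_j(T+\Delta,T)\le H_j(\Delta).
\]
The upper bounds and \eqref{eq:gap} give $P_{\mu'}(T+\Delta)-P_{\mu'}(T)\le\mu'\|\Delta\|_{\rm loc}^2\le\mu'/16$. Thus every point of this ball around $T$ is $\mu'$-centered.

On the boundary $\|\Delta\|_{\rm loc}=1/4$, the lower bounds, \eqref{eq:hess} and \eqref{eq:grad} give
\[
J(T+\Delta)-J(T)=\langle\nabla J(T),\Delta\rangle+\sum_jw_jB_j(T+\Delta,T)+\mu'\sum_i\psi(t_i)\ge\Big(\frac{0.94}{64}-\frac{0.035}4\Big)\mu'>0.
\]
The ball is compact and $J$ is strictly convex. So $J$ has a unique global minimizer, and it lies in the ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
The matrix $2\mu I$ minimizes $\frac12\tr Z-\mu\ln\det Z$, and $F\ge0$. For $\mu=2\rho$,
\[
P_\mu(2\mu I)-P_\mu(D_\mu)\le F(2\mu I)\le\frac{\rho^2}{4\mu}=\frac\mu{16}.
\]
So the starting point is centered. By Theorem~\ref{thm:center} and a union bound, all iterates are centered with probability at least $1-\delta$.

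After $t_0$ rounds, $\mu\le2\rho e^{-ht_0}\le\eps\rho/(4n)$. Lemma~\ref{lem:step} gives $\ln\det D\le\ln\det D_\mu+n\ln2$. Lemma~\ref{lem:basic} gives $P(D_\mu)\le\Phi^*+n\mu$. Therefore
\[
\Phi(\hat X)\le P(D)\le P(D_\mu)+\frac\mu8+n\mu\ln2\le\Phi^*+2n\mu\le\Phi^*+\frac{\eps\rho}2\le(1+\eps)\Phi^*,
\]
where the last step is Lemma~\ref{lem:start}. The expected number of columns in a round is at most $L\sum_j\tau_j\le Ln^2$.
\end{proof}

\section{Conclusion}

Column selection can replace the full nuclear norm program without a statistical model for the data. With a smoothed first stage, a ridge regression in the second, and a few rounds of feedback between them, $O(n/\eps^2)$ columns give relative error $\eps$ on every input. For $\eps\ge1/n$, no column sampling method does better by more than a constant factor. With a gradient correction, logarithmically many passes give high accuracy.

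Several questions remain open. For $\eps<1/n$, there is a gap between the upper bound $O(n/\eps^2)$ and the lower bound $\Omega(n^2/\eps)$. We do not know whether $O(n/\eps^2)$ suitable columns can be selected in a single pass. We also do not know whether about $n^2$ columns per round suffice for high accuracy in logarithmically many rounds. Finally, the practical performance of ICSMC on rating and image data has yet to be measured.

\begin{thebibliography}{99}

\bibitem{CR09} E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Foundations of Computational Mathematics}, 9:717--772, 2009.

\bibitem{MHT10} R.~Mazumder, T.~Hastie, and R.~Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. \emph{Journal of Machine Learning Research}, 11:2287--2322, 2010.

\bibitem{KN26} A.~Krajewska and E.~Niewiadomska-Szynkiewicz. Randomized approach to matrix completion: Applications in recommendation systems and image inpainting. \emph{Machine Learning}, 2026. arXiv:2403.01919.

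\bibitem{CLMW11} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright. Robust principal component analysis? \emph{Journal of the ACM}, 58(3), 2011.

\bibitem{AEP08} A.~Argyriou, T.~Evgeniou, and M.~Pontil. Convex multi-task feature learning. \emph{Machine Learning}, 73:243--272, 2008.

\bibitem{Yan26} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

\bibitem{Hariri26} E.~Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

\bibitem{CLY26} J.-F. Cai, X.~Lu, and J.~You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

\bibitem{Maurer09} A.~Maurer. Transfer bounds for linear feature learning. \emph{Machine Learning}, 75:327--350, 2009.

\bibitem{DCSP18} G.~Denevi, C.~Ciliberto, D.~Stamos, and M.~Pontil. Incremental learning-to-learn with statistical guarantees. arXiv:1803.08089, 2018.

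\bibitem{BHKL19} B.~Bullins, E.~Hazan, A.~Kalai, and R.~Livni. Generalize across tasks: Efficient algorithms for linear representation learning. In \emph{ALT}, 2019.

\bibitem{WKS16} J.~Wang, M.~Kolar, and N.~Srebro. Distributed multi-task learning with shared representation. arXiv:1603.02185, 2016.

\bibitem{NN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{PW17} M.~Pilanci and M.~J. Wainwright. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. \emph{SIAM Journal on Optimization}, 27:205--245, 2017.

\bibitem{BSS12} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41:1704--1721, 2012.

\bibitem{CLMMPS15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

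\bibitem{XJZ15} M.~Xu, R.~Jin, and Z.-H. Zhou. CUR algorithm for partially observed matrices. In \emph{ICML}, 2015.

\bibitem{MTJ15} L.~Mackey, A.~Talwalkar, and M.~I. Jordan. Distributed matrix completion and robust factorization. \emph{Journal of Machine Learning Research}, 16:913--960, 2015.

\bibitem{WS18} Y.~Wang and A.~Singh. Provably correct algorithms for matrix column subset selection with selectively sampled data. arXiv:1505.04343, 2015.

\bibitem{FL11} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.

\bibitem{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{Clarkson95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42:488--499, 1995.

\bibitem{JZ13} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.

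\bibitem{SSZ14} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In \emph{ICML}, 2014.

\bibitem{Vershynin18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.

\bibitem{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\end{thebibliography}
\end{document}
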